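# The number of passes in Shifted CholeskyQR: two for the R-factor, three for the Q-factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted CholeskyQR3 forms three Gram matrices, and its deterministic and probabilistic error analyses assume an upper bound on $\kappa_2(X)$. This work determines what the third Gram matrix is needed for. We prove that two shifted passes in working precision return the exact $R$-factor of a matrix within $25n\varepsilon\|X\|_F$ of $X\in\mathbb R^{m\times n}$, whatever the rank or condition number of $X$. Here $\varepsilon=(m+n+1)\mathbf u$ in the deterministic model and $\varepsilon=(\eta\sqrt m+n+1)\mathbf u$ in the randomized model. Two Gram matrices therefore give backward stable least squares solutions and singular values. The $Q$-factor loses orthogonality like $\varepsilon+\varepsilon^2\kappa_2(X)^2$. For each fixed $n\ge3$, we prove matching lower bounds for algorithms that see $X$ only through computed Gram matrices. They hold in binary floating-point arithmetic, with rounding to nearest and with stochastic rounding. For such algorithms and ill-conditioned inputs, the minimal number of passes is two for $R$ and three for $Q$.

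## 1. Introduction

CholeskyQR factorizes a tall-skinny matrix $X\in\mathbb R^{m\times n}$ through its Gram matrix. It runs on level-3 BLAS and needs one global sum. Its weakness is that rounding errors can make the computed Gram matrix indefinite. Shifted CholeskyQR [9] prevents this with a shift $s$, as in Algorithm 1. The choice $s=0$ gives CholeskyQR. We call one application of Algorithm 1 a *pass*.

> **Algorithm 1:** $[Q,R]=\mathrm{SCholeskyQR}(X,s)$
> 1. $G=X^\top X$
> 2. $R=\mathrm{Cholesky}(G+sI)$
> 3. $Q=XR^{-1}$

### 1.1 Existing CholeskyQR-type algorithms

CholeskyQR2 consists of two unshifted passes. Yamamoto et al. [17] proved it stable for $\kappa_2(X)\lesssim\mathbf u^{-1/2}$, where $\mathbf u$ is the unit roundoff and factors depending on the dimensions are omitted. Shifted CholeskyQR3 consists of one shifted pass followed by CholeskyQR2. Fukaya et al. [9] proved it stable for $\kappa_2(X)\lesssim\mathbf u^{-1}$, and Fan, Guan and Qiao [8] reduced its shift. Guan and Fan [10] applied the randomized model of rounding errors [6] to the first Gram matrix. They obtained the probabilistic shift $11(\eta\sqrt m\,\mathbf u+(n+1)\mathbf u)\|X\|_F^2$ and a weaker condition on $\kappa_2(X)$.

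Related methods replace the Cholesky factorization by an eigendecomposition [14, 16], or repeat shifted passes until the matrix is well-conditioned [9, 14]. One can also change the way $X$ is accessed, by using a Gram matrix in higher precision [5, 18], a random sketch with pivoting [1], or a tree of Householder factorizations [7].

We study Algorithm 2. For $s_2=0$ it is Shifted CholeskyQR3 stopped one pass early, and we keep the letters of [10] for its factors.

> **Algorithm 2:** $[V,N]=\mathrm{SCholeskyQR2}(X)$
> 1. $[W,Y]=\mathrm{SCholeskyQR}(X,s_1)$
> 2. $[V,D]=\mathrm{SCholeskyQR}(W,s_2)$
> 3. $N=DY$

### 1.2 The problem

In [10], the pair $(V,N)$ is an intermediate quantity in the proof of the residual bound. We ask how good this pair already is, and whether any method with two Gram matrices can do better.

Existing results give part of the answer. For $s_2=0$ and $\kappa_2(X)\lesssim\mathbf u^{-1}$, combining [9] with [17] gives $\|V^\top V-I\|_2\lesssim\mathbf u+\mathbf u^2\kappa_2(X)^2$. In particular $V$ is well-conditioned, which is the sense in which shifted CholeskyQR2 is called stable in [1].

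Many applications need only the triangular factor. Replacing $V$ by the nearest orthonormal matrix bounds the backward error of $N$ by the same quantity $\mathbf u+\mathbf u^2\kappa_2(X)^2$. This is of order $\mathbf u$ only in the range of CholeskyQR2, and it says nothing about numerically singular matrices. Balabanov, Melnichenko and Mahoney [2] recently analysed triangular factors in the more restrictive matrix-free setting. Their Gram-based methods require $\kappa_2(X)\lesssim\mathbf u^{-1/2}$ with two passes and $\kappa_2(X)\lesssim\mathbf u^{-3/4}$ with three.

On the negative side, Läuchli's example [13] shows that one computed Gram matrix can lose singular values of size $\sqrt{\mathbf u}\,\|X\|_2$. We know of no corresponding result for a second Gram matrix that is chosen after seeing the first.

### 1.3 Contributions

We prove that $N$ is backward stable with no condition on $X$ (Theorem 1), even when $V$ is far from orthonormal. Björck and Paige [4] proved the analogous property for modified Gram–Schmidt through its equivalence with a Householder factorization. The mechanism here is different. In exact arithmetic, Algorithm 2 gives
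$$N^\top N=(1+s_2)X^\top X+s_1s_2I .$$
The first shift survives only in the product $s_1s_2$, which is of order $\mathbf u^2\|X\|_2^2$. We show that the rounding errors of the two Gram matrices multiply in the same way.

We then prove that, for fixed $n\ge 3$, both the backward error of $N$ and the loss of orthogonality of $V$ have the best possible order in $m$, $\mathbf u$ and $\kappa_2(X)$ (Theorems 3 and 4). The lower bounds allow arbitrary computations on the small matrices. Hence no choice of shifts, and no replacement for the Cholesky factorization, can remove the third pass when an orthonormal $Q$ is required.

### 1.4 Outline and notation

Section 2 collects known lemmas. Section 3 analyses Algorithm 2, Section 4 proves the lower bounds, and Section 5 concludes.

We write $|A|$ for the entrywise absolute value, and $A\preceq B$ when $B-A$ is positive semidefinite. As in [10], $j=\|X\|_F/\|X\|_2$. The letter $U$ always denotes an $m\times n$ matrix with $U^\top U=I$. Throughout, $m\ge n$, the inputs are floating-point matrices, and there is no overflow or underflow. Only the upper triangle of a Gram matrix is computed.

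## 2. Lemmas from earlier work

### 2.1 Deterministic rounding error analysis

Each operation has a relative error $\delta$ with $|\delta|\le\mathbf u$. We put $\gamma_k=k\mathbf u/(1-k\mathbf u)$.

**Lemma 1** ([11, Section 3.5, Theorems 8.5 and 10.3]).

1. A product with inner dimension $k$ satisfies $|fl(AB)-AB|\le\gamma_k|A||B|$.
2. Substitution with a nonsingular triangular $T\in\mathbb R^{n\times n}$ solves exactly a system with matrix $T+\Delta T$, where $|\Delta T|\le\gamma_n|T|$. Hence $P=fl(AT^{-1})$ satisfies $|PT-A|\le\gamma_n|P||T|$.
3. If the Cholesky factorization of a symmetric $B\in\mathbb R^{n\times n}$ runs to completion, its computed factor satisfies $|T^\top T-B|\le\gamma_{n+1}|T|^\top|T|$. Hence $\|T\|_F^2\le\operatorname{tr}(B)/(1-\gamma_{n+1})$.

Criteria of the next type go back to Demmel; see [11, Chapter 10] and [15]. We include a proof of the form that we use.

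**Lemma 2 (Completion of the Cholesky factorization).** Let $B$ be symmetric positive definite and let $\gamma=\gamma_{n+1}\le1/3$. If $\lambda_{\min}(B)>\frac{2\gamma}{1-\gamma}\operatorname{tr}(B)$, then the Cholesky factorization of $B$ runs to completion.

*Proof.* Suppose that the $k$th pivot is the first nonpositive one. Let $Z\in\mathbb R^{(k-1)\times k}$ contain the entries of the factor computed in the first $k-1$ rows and $k$ columns. Applying [11, Lemma 8.4] to each entry shows that the leading $k\times k$ block of $B$ is
$$B_k=Z^\top Z-d\,e_ke_k^\top+\Delta,\qquad d\ge0,\quad|\Delta|\le\gamma|Z|^\top|Z| .$$
The diagonal gives $(1-\gamma)\|Ze_i\|_2^2\le B_{ii}$ for $i<k$ and $(1-\gamma)\|Ze_k\|_2^2\le B_{kk}+d$. For a unit vector $z$ with $Zz=0$, we get
$$z^\top B_kz\le\frac{\gamma}{1-\gamma}\Big(\sqrt{\operatorname{tr}(B)}+\sqrt d\,|z_k|\Big)^2-dz_k^2\le\frac{2\gamma}{1-\gamma}\operatorname{tr}(B),$$
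which is a contradiction. ∎

### 2.2 The randomized model

A Gram matrix *follows the randomized model* [6] if each rounding error in its computation has mean zero, conditional on all earlier rounding errors. The martingale argument below is of the kind used by Ipsen and Zhou [12].

**Lemma 3 (Probabilistic error of a Gram matrix).** Let $A\in\mathbb R^{m\times n}$ and $m\mathbf u\le1/200$. If $fl(A^\top A)$ follows the randomized model, then
$$|fl(A^\top A)-A^\top A|\le1.01\,\eta\sqrt m\,\mathbf u\,|A|^\top|A|$$
with probability at least $1-n(n+1)e^{-\eta^2/2}$.

*Proof.* The error of an inner product $x^\top y$ is the sum of the errors of its operations, and these are martingale differences. The $k$th product contributes at most $\mathbf u|x_ky_k|$. Each of the $m-1$ additions contributes at most $\mathbf u(1+\mathbf u)^m|x|^\top|y|$. The squares of these bounds sum to at most $m(1.01\mathbf u|x|^\top|y|)^2$. Apply the Azuma–Hoeffding inequality and a union bound over the $n(n+1)/2$ entries. ∎

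### 2.3 Matrix inequalities

**Lemma 4** (Weyl and Löwner; see [3]). For matrices of equal size, $|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_2$. If $0\preceq A\preceq B$, then $A^{1/2}\preceq B^{1/2}$.

## 3. An error analysis of Shifted CholeskyQR2 with no condition on $\kappa_2(X)$

### 3.1 General settings

Let $G=fl(X^\top X)$ and $C=fl(W^\top W)$. We write the computed factors of Algorithm 2 as
$$Y^\top Y=X^\top X+F_1,\qquad WY=X+E_1,\tag{3.1}$$
$$D^\top D=W^\top W+F_2,\qquad VD=W+E_2,\qquad N=DY+E_3.\tag{3.2}$$
Thus $F_k$ contains the shift $s_k$ as well as rounding errors.

For $k=1,2$, let $K_k=m\mathbf u$. If the $k$th Gram matrix follows the randomized model and $m\mathbf u\le1/200$, we may instead take $K_k=\eta\sqrt m\,\mathbf u$ with $\eta\ge1$. We work on the event
$$|G-X^\top X|\le1.01K_1|X|^\top|X|,\qquad|C-W^\top W|\le1.01K_2|W|^\top|W|.\tag{3.3}$$
Each inequality always holds for the deterministic choice. For the randomized choice, it fails with probability at most $n(n+1)e^{-\eta^2/2}$. The weak assumption of [10] is the case in which only $K_1$ is randomized.

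We put $\varepsilon_k=K_k+(n+1)\mathbf u$ and $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$, and we assume
$$n\varepsilon\le\frac1{1100},\tag{3.4}$$
$$10\varepsilon_1\|X\|_F^2\le s_1\le12\varepsilon_1\|X\|_F^2,\qquad10\varepsilon_2\|W\|_F^2\le s_2\le12\varepsilon_2\|W\|_F^2.\tag{3.5}$$
The computed values of $11\varepsilon_1\operatorname{tr}(G)$ and $11\varepsilon_2\operatorname{tr}(C)$ satisfy (3.5). So the shift of [10] is used in both passes, and it needs no further access to the tall matrices.

### 3.2 The main results

**Theorem 1 (Backward stability of the $R$-factor).** Let $X\ne0$ have any rank. Under (3.3)–(3.5), Algorithm 2 does not break down, $N$ is upper triangular with positive diagonal, and there is a matrix $U$ with orthonormal columns such that $X+\Delta X=UN$ and
$$\|\Delta X\|_F\le\big(8n\varepsilon_2+15n\sqrt{\varepsilon_1\varepsilon_2}+2.1n\sqrt n\,\mathbf u\big)\|X\|_F\le25n\varepsilon\|X\|_F.\tag{3.6}$$
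The same bound holds with $s_2=0$ whenever the second Cholesky factorization runs to completion.

**Corollary 1 (Singular values and least squares).** Under the assumptions of Theorem 1, $|\sigma_i(N)-\sigma_i(X)|\le25n\varepsilon\|X\|_F$ for all $i$. Moreover, let $X=[A,\ b]$ with $n\ge2$, partition
$$N=\begin{bmatrix}N_{11}&z\\0&\zeta\end{bmatrix},$$
and compute $\hat x$ from $N_{11}x=z$ by substitution. Then $\hat x$ is the exact minimizer of $\|(A+\Delta A)x-(b+\Delta b)\|_2$ for some perturbation with
$$\|[\Delta A,\ \Delta b]\|_F\le26n\varepsilon\,\|[A,\ b]\|_F .$$

**Theorem 2 (Orthogonality and residual).** Let $X\ne0$. Under (3.3)–(3.5), we have $\|V\|_2\le1.012$ and
$$\|V^\top V-I\|_2\le18n\varepsilon_2+300n\,\varepsilon_1\varepsilon_2\,j^2\kappa_2(X)^2,\tag{3.7}$$
$$\|VN-X\|_F\le(2.1j+1.1\sqrt n)\,n\sqrt n\,\mathbf u\|X\|_2,\tag{3.8}$$
where $\kappa_2(X)=\infty$ if $X$ is rank-deficient.

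Table 1 compares these results with the known ones. When only $R$ is wanted, the last triangular solve of each algorithm is omitted.

**Table 1.** Comparison of the guarantees, with $\kappa=\kappa_2(X)$. Dimension factors are omitted in the last three columns.

| Algorithm | Gram matrices | Flops for $R$ | Condition | Backward error of $R$ | Loss of orthogonality |
|---|---|---|---|---|---|
| CholeskyQR2 [10, 17] | 2 | $3mn^2$ | $\kappa\lesssim\mathbf u^{-1/2}$ | $\mathbf u$ | $\mathbf u$ |
| Shifted CholeskyQR3 [8–10] | 3 | $5mn^2$ | $\kappa\lesssim\mathbf u^{-1}$ | $\mathbf u$ | $\mathbf u$ |
| Algorithm 2 | 2 | $3mn^2$ | none | $\mathbf u$ | $\mathbf u+\mathbf u^2\kappa^2$ |

### 3.3 Lemmas for proving Theorems 1 and 2

The first lemma describes one pass. Its estimates follow the pattern of [9, 10] and use no bound on the condition number.

**Lemma 5.** Let $A\ne0$, and suppose that $|fl(A^\top A)-A^\top A|\le1.01K|A|^\top|A|$ with $K\ge\mathbf u$. Let $\epsilon=K+(n+1)\mathbf u$ satisfy $n\epsilon\le1/1100$, and let $10\epsilon\|A\|_F^2\le s\le12\epsilon\|A\|_F^2$. Then $[P,T]=\mathrm{SCholeskyQR}(A,s)$ runs to completion, $P\ne0$, and
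$$0.8sI\preceq T^\top T-A^\top A\preceq1.2sI,\qquad\|T\|_F\le1.007\|A\|_F,\qquad\|P\|_2\le1.012,\tag{3.9}$$
$$\|PT-A\|_F\le1.03n\sqrt n\,\mathbf u\|A\|_F,\qquad\|PT-A\|_F^2\le0.11n^2\mathbf u\,s\le10^{-4}s,\tag{3.10}$$
$$\|P^\top P-I\|_2\le1.311\,s\|T^{-1}\|_2^2+n^2\mathbf u.\tag{3.11}$$

*Proof.* Put $a=\|A\|_F^2$, and let $B$ be the computed shifted Gram matrix. Forming the Gram matrix causes an error of norm at most $1.01Ka$. Since $\operatorname{tr}(fl(A^\top A))+ns\le1.012a$, adding the shift causes an error of norm at most $1.012\mathbf ua$. Hence $\operatorname{tr}(B)\le1.013a$ and $\lambda_{\min}(B)\ge8\epsilon a$. The threshold in Lemma 2 is at most $2.1\epsilon a$, so the factorization completes.

By Lemma 1, $\|T\|_F^2\le1.014a$ and $\|T^\top T-B\|_2\le1.02(n+1)\mathbf ua$. The three errors sum to at most $2\epsilon a\le s/5$. This proves the first two statements of (3.9). They imply
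$$\|AT^{-1}\|_2\le1,\qquad\|T^{-1}\|_2\le(8\epsilon a)^{-1/2}.$$

Let $E=PT-A$. Lemma 1 gives $\|E\|_F\le1.009n\sqrt n\,\mathbf u\|P\|_2\sqrt a$. In particular, $P=0$ would force $A=0$. From $P=AT^{-1}+ET^{-1}$ and $n\mathbf u\le\epsilon$, we obtain
$$\|P\|_2\le1+1.009\sqrt{n\epsilon/8}\,\|P\|_2\le1+0.011\|P\|_2 .$$
Thus $\|P\|_2\le1.012$, and the first bound in (3.10) follows. The second uses $n\mathbf ua\le s/10$ and $n^2\mathbf u\le1/1100$.

Finally, put $\rho=s\|T^{-1}\|_2^2$ and $e=\|ET^{-1}\|_2$. By (3.9), $\|(AT^{-1})^\top(AT^{-1})-I\|_2\le1.2\rho$. By (3.10), $e^2\le0.11n^2\mathbf u\rho$, so $2e\le0.11\rho+n^2\mathbf u$ and $e^2\le10^{-4}\rho$. Now (3.11) follows from $\|P^\top P-I\|_2\le1.2\rho+2e+e^2$. ∎

The next lemma converts an error in a Gram matrix into a backward error. A square root is lost only on the part of the error that is not controlled by $A^\top A$.

**Lemma 6.** Let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{n\times n}$, $0\le\phi\le0.02$ and $\mu\ge0$. Suppose that
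$$\pm(B^\top B-A^\top A)\preceq\phi A^\top A+\mu^2I .$$
Then there is a matrix $U$ with orthonormal columns such that $\|UB-A\|_F\le0.51\phi\|A\|_F+\sqrt n\,\mu$.

*Proof.* Take polar decompositions $A=U_AH_A$ and $B=U_BH_B$, where $U_A$ has orthonormal columns and $U_B$ is orthogonal. They exist for every rank. The hypothesis gives
$$H_B^2\preceq\big(\sqrt{1+\phi}\,H_A+\mu I\big)^2,\qquad(1-\phi)H_A^2\preceq(H_B+\mu I)^2 .$$
Take square roots by Lemma 4. With $H=H_B-H_A$ and $J=0.51\phi H_A+\mu I$, we obtain $\pm H\preceq J$. Therefore
$$\|J\|_F^2-\|H\|_F^2=\operatorname{tr}\big((J-H)(J+H)\big)\ge0 .$$
For $U=U_AU_B^\top$ we have $UB-A=U_AH$, and the bound follows. ∎

**Lemma 7.** Let $X_1=WY$ be the exact product. Under (3.3)–(3.5),
$$Y^\top Y\preceq1.01X_1^\top X_1+15\varepsilon_1\|X\|_F^2I,\tag{3.12}$$
$$\|F_2\|_2\le15n\varepsilon_2,\qquad\|E_3\|_F\le1.03n\sqrt n\,\mathbf u\|X\|_F.\tag{3.13}$$
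These bounds also hold for $s_2=0$ if the second Cholesky factorization completes.

*Proof.* Lemma 5 applies to $X$, and then to $W\ne0$. Since $X=X_1-E_1$, we have
$$X^\top X\preceq1.01X_1^\top X_1+101\|E_1\|_2^2I .$$
With (3.9) and (3.10), this gives $Y^\top Y\preceq1.01X_1^\top X_1+1.22s_1I$, which implies (3.12).

Next, $\|W\|_F\le1.012\sqrt n$, so
$$s_2\le12.3n\varepsilon_2\tag{3.14}$$
and $\|F_2\|_2\le1.2s_2\le15n\varepsilon_2$. The bound on $E_3$ follows from $\|E_3\|_F\le\gamma_n\|D\|_F\|Y\|_F$ and (3.9).

If $s_2=0$ and the factorization completes, then (3.3) and Lemma 1 give $\|D\|_F\le1.007\|W\|_F$ and $\|F_2\|_2\le1.02\varepsilon_2\|W\|_F^2$. So (3.13) remains true. ∎

### 3.4 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Both passes complete by Lemma 5, and $N_{ii}=fl(D_{ii}Y_{ii})>0$. By (3.2),
$$(DY)^\top(DY)-X_1^\top X_1=Y^\top F_2Y .$$
Since $\pm Y^\top F_2Y\preceq\|F_2\|_2Y^\top Y$, Lemma 7 gives
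$$\pm\big((DY)^\top(DY)-X_1^\top X_1\big)\preceq15.15n\varepsilon_2\,X_1^\top X_1+225n\,\varepsilon_1\varepsilon_2\|X\|_F^2I .$$
Apply Lemma 6 with $A=X_1$ and $B=DY$. As $\|X_1\|_F\le1.001\|X\|_F$, there is a matrix $U$ with
$$\|UDY-X_1\|_F\le\big(8n\varepsilon_2+15n\sqrt{\varepsilon_1\varepsilon_2}\big)\|X\|_F .$$
Now $\Delta X=UN-X=(UDY-X_1)+E_1+UE_3$. The first inequality of (3.6) follows from (3.10) and (3.13). The second uses $2\sqrt n\,\mathbf u\le\varepsilon$. ∎

*Proof of Corollary 1.* The statement on singular values follows from Lemma 4.

By Lemma 1, $(N_{11}+\Delta N)\hat x=z$ with $|\Delta N|\le\gamma_n|N_{11}|$, and $N_{11}+\Delta N$ is nonsingular. Let $\tilde N$ be $N$ with $N_{11}$ replaced by $N_{11}+\Delta N$, and define $[A+\Delta A,\ b+\Delta b]=U\tilde N$. The squared residual of the perturbed problem is
$$\|(N_{11}+\Delta N)x-z\|_2^2+\zeta^2,$$
which is minimized at $\hat x$. The perturbation is at most $\|\Delta X\|_F+\gamma_n\|N\|_F$ in the Frobenius norm, and $\gamma_n\|N\|_F\le1.03n\mathbf u\|X\|_F\le n\varepsilon\|X\|_F$. ∎

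### 3.5 Proof of Theorem 2

The bound $\|V\|_2\le1.012$ is part of Lemma 5.

#### 3.5.1 Orthogonality

Put $\rho=s_2\|D^{-1}\|_2^2$ and $\kappa_F=j\kappa_2(X)=\|X\|_F/\sigma_{\min}(X)$. We claim that
$$\rho\le12.5n\varepsilon_2+228n\varepsilon_1\varepsilon_2\kappa_F^2.\tag{3.15}$$

Suppose first that $1.03n\sqrt n\,\mathbf u\kappa_F\le0.1$. Then $\sigma_{\min}(X_1)\ge0.9\sigma_{\min}(X)$ by (3.10), and (3.12) gives
$$Y^\top Y\preceq(1.01+18.52\varepsilon_1\kappa_F^2)X_1^\top X_1 .$$
Multiplying by $Y^{-\top}$ and $Y^{-1}$, and using $W^\top W\preceq D^\top D$, we get $\|D^{-1}\|_2^2\le1.01+18.52\varepsilon_1\kappa_F^2$. With (3.14), this proves (3.15).

Otherwise $n\varepsilon_1\varepsilon_2\kappa_F^2\ge n^3\mathbf u^2\kappa_F^2>0.009$, so the right side of (3.15) exceeds $2$. Since $\rho\le1.25$ by (3.9), the claim holds in this case too. Inserting (3.15) into (3.11) gives (3.7).

#### 3.5.2 Residual

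By (3.1) and (3.2), $VN-X=E_1+E_2Y+VE_3$. Lemma 5 gives $\|E_2\|_F\le1.043n^2\mathbf u$ and $\|Y\|_2^2\le\|X\|_2^2+1.2s_1\le1.014\|X\|_2^2$. Together with (3.10) and (3.13), these yield (3.8). ∎

**Remark 1.** If $X$ has no zero column, scale its columns by powers of two to norms in $[1/2,2]$. The scaling can be read from the diagonal of $G$ and applied exactly. After undoing it, (3.6) gives the columnwise bound $\|\Delta Xe_i\|_2\le100n\sqrt n\,\varepsilon\|Xe_i\|_2$.

**Remark 2.** The shifts are real perturbations, since (3.9) gives $\sigma_{\min}(DY)\ge0.8\sqrt{s_1s_2}$ even for singular $X$. It is therefore sensible to try $s_2=0$ first and to use (3.5) only after a breakdown. This costs $O(n^3)$ operations and no further Gram matrix, and Theorem 1 covers both outcomes.

**Remark 3.** Suppose that the right side of (3.7) is at most $1/2$. Then Lemma 5 shows that a third shifted pass, with the same accuracy $\varepsilon$, gives $\|Q^\top Q-I\|_2\le34n\varepsilon$. This recovers the known fact that three passes suffice for $\kappa_2(X)\lesssim\varepsilon^{-1}$.

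## 4. Lower bounds for algorithms with one or two Gram matrices

### 4.1 General settings and algorithms

We now work in a concrete arithmetic. Let $\mathbb F$ be the binary floating-point numbers with $t$ digits and unbounded exponent, and let $\mathbf u=2^{-t}$. The gaps next to a nonzero $z\in\mathbb F$ are at least $\mathbf u|z|$.

Each entry of a Gram matrix is computed by rounding the products and adding them in the order of the rows. Each Gram matrix uses one of two roundings:

- **RN** is rounding to nearest, with ties to even.
- **SR** is stochastic rounding. A real number $y$ is rounded to one of its two neighbours in $\mathbb F$ so that $\mathbb E\,fl(y)=y$, with fresh randomness in each operation.

SR follows the randomized model with $2\mathbf u$ in place of $\mathbf u$ [6]. In this section, $K_k=m\mathbf u$ if the $k$th Gram matrix uses RN, and $K_k=\sqrt m\,\mathbf u$ if it uses SR. We assume
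$$n\ge3,\qquad m\ge32n,\qquad m\mathbf u\le1/4.\tag{4.1}$$

A *row map* is a function $f:\mathbb F^{1\times n}\to\mathbb R^{1\times n}$ with $f(2x)=2f(x)$. We write $f(X)$ for its application to each row of $X$.

**Definition 1.** A *two-pass Gram algorithm* has the following form.

1. It computes $G=fl(X^\top X)$.
2. From $G$, it chooses a row map $f_1$ with values in $\mathbb F^{1\times n}$. It forms $W=f_1(X)$ and $C=fl(W^\top W)$.
3. From $G$ and $C$, it chooses $R\in\mathbb R^{n\times n}$ and a row map $f_2$. It returns $R$ and $Q=f_2(X)$.

The choices may use unlimited computation and random bits. The only further requirement is that $f_1$ be nearly linear: for some real matrix $M$,
$$|f_1(x)-xM|\le\frac{1}{1000n}|x||M|\quad\text{whenever }x_1=\dots=x_{n-2}=0.\tag{4.2}$$
A *one-pass Gram algorithm* chooses $R$ from $G$ alone.

Suppose that $\gamma_4\le1/(1000n)$. Then (4.2) holds for RN multiplication by any matrix, possibly followed by a column scaling. It also holds for RN substitution with any nonsingular upper triangular matrix. In both cases each entry of $f_1(x)$ is a sum of two terms with at most four rounding errors each.

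The definition thus includes CholeskyQR2, Algorithm 2 with shifts computed from $G$ and $C$, and two passes of the eigendecomposition methods [14, 16] in working precision. As in [10], random rounding is confined to Gram matrices. The definition excludes higher-precision Gram matrices, sketching and Householder methods.

### 4.2 The lower bounds

**Theorem 3 (Lower bounds for the $R$-factor).** Assume (4.1) and put $c_n=2^{-23}n^{-2}$.

1. Every one-pass Gram algorithm has an input $X$ for which, with probability at least $3/8$,
$$\min_U\|UR-X\|_2\ge\frac{\sqrt{K_1}}{2200}\|X\|_2 .$$
2. Every two-pass Gram algorithm has an input $X$ for which, with probability at least $3/8$,
$$\min_U\|UR-X\|_2\ge c_n\sqrt{K_1K_2}\,\|X\|_2 .$$

**Theorem 4 (Lower bound for orthogonality).** Assume (4.1) and let $\kappa\ge2200/\sqrt{K_1}$. Every two-pass Gram algorithm has an input $X$ with $\kappa_2(X)\le\kappa$ for which, with probability at least $3/8$,
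$$\|Q^\top Q-I\|_2\ge\tfrac13\min\big(1,\ c_n^2K_1K_2\kappa^2\big).$$

For a deterministic algorithm with RN, these events hold with certainty.

Now fix $n\ge3$, take $K_1=K_2=K$, and suppose that $m\mathbf u$ is small enough for Section 3 to apply. For SR, the parameter $\eta$ depends only on $n$ and on the allowed failure probability, so $\varepsilon=O(K)$ for both roundings. The bounds then match as in Table 2. Its first row uses Lemma 6 with $\phi=0$ and $\mu^2=1.2s_1$.

**Table 2.** Best possible orders for fixed $n$, where $K=m\mathbf u$ for RN and $K=\sqrt m\,\mathbf u$ for SR.

| Quantity | Optimal order | Attained by |
|---|---|---|
| Backward error of $R$, one pass | $\sqrt K$ | Algorithm 1 |
| Backward error of $R$, two passes | $K$ | Algorithm 2 |
| Loss of orthogonality, two passes, $\kappa\ge2200/\sqrt K$ | $\min(1,K^2\kappa^2)$ | Algorithm 2 |

### 4.3 The test matrices

The inputs have three scales. The large rows hide the direction of the medium rows from the first Gram matrix. The algorithm then cannot choose $f_1$ to remove the medium rows, and these hide the small rows from the second Gram matrix.

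We fix the following parameters.

- $p$ is the power of four with $m/16<p\le m/4$. Thus $p\ge16$ and $p\mathbf u\le1/16$.
- $h_k=p$ if the $k$th Gram matrix uses RN, and $h_k=\sqrt p$ if it uses SR. Thus $h_k\mathbf u\ge K_k/16$.
- $L$ is the power of two with $16n\le L<32n$.
- $q\in\{1,2\}$ is chosen so that $q\mathbf u$ is a power of four.

Define powers of two $\nu$, $\alpha$ and $\beta$ by
$$\nu^2=\frac{\mathbf u}{4q},\qquad\frac{h_1\mathbf u}{512}\le\alpha^2\le\frac{h_1\mathbf u}{256},\qquad\beta=\frac{2\nu\alpha}{L^2}.\tag{4.3}$$
They satisfy
$$\alpha\ge\frac{\sqrt{K_1}}{91},\qquad h_2\beta^2\ge2^{-30}n^{-4}h_1h_2\mathbf u^2\ge256c_n^2K_1K_2.\tag{4.4}$$
If the first Gram matrix uses RN, put $\lambda=1-p\mathbf u/4$ and $\nu_1=\sqrt{q\mathbf u}$. If it uses SR, put $\lambda=1$ and $\nu_1=\nu$.

In the rest of this section, $e_i$ is the $i$th unit row vector. Let $\tau\le\alpha/2$ be zero or a power of two, let $\ell\in\{0,\dots,L-1\}$, and put
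$$a=\lambda(e_{n-2}+e_{n-1}+e_n),\qquad b=e_{n-1}+\frac\ell Le_n .$$
The matrix $X'=X'(\ell,\tau)$ consists of the following groups of rows, in this order, padded with zero rows.

| Group | Rows |
|---|---|
| 1 | one row $\alpha b$ |
| 2 | $h_2$ rows $\beta e_n$ |
| 3 | $p$ rows $\nu\alpha b$ |
| 4 | one row $\tau e_n$ |
| 5 | $q$ rows $a$ |
| 6 | $p$ rows $\nu_1a$ |
| 7 | the rows $e_1,\dots,e_{n-3}$ |

There are at most $3p+n+1\le m$ such rows, and all entries lie in $\mathbb F$. The matrix $X=X(\ell,\tau)$ is obtained by setting Group 2 to zero.

### 4.4 Lemmas for proving Theorems 3 and 4

**Lemma 8.** We have $\|X\|_2,\|X'\|_2\le2.6$, and
$$\sigma_{\min}(X)\ge\frac{\tau}{\sqrt5},\qquad\sigma_{\min}(X')\ge\frac{\sqrt{\tau^2+h_2\beta^2}}{\sqrt5}.$$
If $\tau=0$, then $X$ is rank-deficient.

*Proof.* The exact Gram matrix of $X'$ is $\operatorname{diag}(I_{n-3},B^\top\Lambda B)$, where
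$$B=\begin{bmatrix}1&1&1\\0&1&\ell/L\\0&0&1\end{bmatrix},\qquad\Lambda=\operatorname{diag}\big(\lambda^2(q+p\nu_1^2),\ \alpha^2(1+p\nu^2),\ \tau^2+h_2\beta^2\big).$$
For $X$, the last entry of $\Lambda$ is $\tau^2$. In both cases that entry is the smallest. The claims follow from $\operatorname{tr}(B^\top\Lambda B)\le6.4$ and $\|B^{-1}\|_F^2\le5$. ∎

We write $d_{TV}$ for the total variation distance. The next lemma shows that a stochastically rounded sum forgets small changes in its starting value. It uses the standard binomial representation of a lazy Markov chain.

**Lemma 9.** Let $y>0$, and let $S,S'\in\mathbb F$ be at least $2y/\mathbf u$. Apply the step $z\mapsto fl(z+fl(y))$ with SR $p$ times, starting from $S$ or from $S'$. The laws of the two results are at distance
$$d_{TV}\le\frac{|S-S'|}{2y\sqrt p}.$$

*Proof.* Let $z^+$ be the successor of $z$ in $\mathbb F$. For $z\ge2y/\mathbf u$ we have $z^+-z\ge2y\ge fl(y)$. So one step moves $z$ to $z^+$ with probability $\pi(z)=y/(z^+-z)\le1/2$, and otherwise leaves it fixed.

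The transition kernel therefore has the form $\mathcal P=(I+\mathcal P')/2$ for another Markov kernel $\mathcal P'$. Expanding the powers of $\mathcal P$, and using that the binomial law is unimodal, we get
$$d_{TV}(\delta_z\mathcal P^{p+1},\delta_z\mathcal P^p)\le d_{TV}\big(\mathrm{Bin}(p+1,\tfrac12),\mathrm{Bin}(p,\tfrac12)\big)=\frac12\binom p{\lfloor p/2\rfloor}2^{-p}\le\frac1{2\sqrt p}.$$
Conditioning on the first step gives
$$\delta_z\mathcal P^{p+1}-\delta_z\mathcal P^p=\pi(z)\big(\delta_{z^+}\mathcal P^p-\delta_z\mathcal P^p\big).$$
Hence $d_{TV}(\delta_{z^+}\mathcal P^p,\delta_z\mathcal P^p)\le(z^+-z)/(2y\sqrt p)$. Sum over the floating-point numbers between $S$ and $S'$. ∎

Let $\Gamma$ be the law of the first Gram matrix when Groups 1–4 are replaced by zero rows. It does not depend on $\ell$ or $\tau$.

**Lemma 10 (The first Gram matrix).** For every $X(\ell,\tau)$ and $X'(\ell,\tau)$, the law of $G$ is within distance $1/16$ of $\Gamma$.

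*Proof.* Groups 1–4 affect only the three entries $G_{ik}$ with $n-1\le i\le k\le n$. Fix one of them, and let $S_0$ be its computed partial sum after Group 4. The exact terms are nonnegative, and their sum is at most
$$\alpha^2+h_2\beta^2+p\nu^2\alpha^2+\tau^2\le1.3\alpha^2 .$$

*RN.* Here $0\le S_0\le1.3(1+\gamma_m)\alpha^2\le p\mathbf u/128$. By monotonicity of rounding,
$$1-p\mathbf u/2\le fl(\lambda^2)\le1-p\mathbf u/4,$$
and the partial sum after Group 5 lies in $[q(1-p\mathbf u/2),\,q]$. The gap in this interval is $q\mathbf u$, and the gap above $q$ is $2q\mathbf u$.

Each term of Group 6 equals $q\mathbf u\,fl(\lambda^2)$, which lies strictly between $q\mathbf u/2$ and $q\mathbf u$. So each addition raises the sum by one gap until it reaches $q$, where it stays. This takes at most $p/2$ additions, so $G_{ik}=q$. The same is true when $S_0=0$, and the distance is zero.

*SR.* The partial sum $S$ after Group 5 satisfies $S\ge q$ and $\mathbb E(S-q)\le1.3\alpha^2$. Under $\Gamma$ it equals $q$. Apply Lemma 9 to Group 6 with $y=\nu^2\ge\mathbf u/8$, and average over $S$. The distance for this entry is at most
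$$\frac{1.3\alpha^2}{2\nu^2\sqrt p}\le\frac{5.2\alpha^2}{h_1\mathbf u}\le\frac{5.2}{256}.$$
The entries are independent, so the total distance is at most $15.6/256<1/16$. ∎

**Lemma 11 (The second Gram matrix).** Fix a row map $f_1$ as in Definition 1. For all but at most $n$ values of $\ell$, and for every $\tau$, the laws of $C$ for the inputs $X(\ell,\tau)$ and $X'(\ell,\tau)$ are within distance $1/16$.

*Proof.* Let $M$ be as in (4.2). For each column $i$, at most one $\ell$ satisfies
$$\Big|M_{n-1,i}+\frac\ell LM_{ni}\Big|<\frac{|M_{ni}|}{2L}.$$
Exclude these values. For every other $\ell$, we have entrywise
$$|e_nM|\le2L|bM|,\qquad|b||M|\le|bM|+2|e_nM|\le(1+4L)|bM| .$$
By (4.2) and $L<32n$, it follows that $|f_1(b)|\ge0.87|bM|$ and $|f_1(e_n)|\le3L|f_1(b)|$.

Put $w=\alpha f_1(b)$ and $v=\beta f_1(e_n)$. The rows of $f_1(X')$ in Groups 1, 2 and 3 are $w$, $v$ and $\nu w$, while Group 2 of $f_1(X)$ is zero. By (4.3),
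$$|v|\le\theta\nu|w|,\qquad\theta=\frac6L\le\frac3{8n}.\tag{4.5}$$
Fix an entry $C_{ik}$. If $w_iw_k=0$, then $v_iv_k=0$ and Group 2 has no effect. By symmetry, we may therefore assume $w_iw_k>0$. Let $S_1=fl(w_iw_k)$ be the partial sum after Group 1.

*RN.* By (4.5), $|fl(v_iv_k)|<\mathbf uS_1/2$. Every term of Group 2 is absorbed, so the two inputs give the same $C_{ik}$.

*SR.* Condition on $S_1$. After Group 2, the partial sum is $S_1$ for $X$, and a random number $S_2$ for $X'$. All terms of Group 2 have the same sign, so
$$\mathbb E|S_2-S_1|=h_2|v_iv_k|\le\sqrt p\,\theta^2\nu^2w_iw_k .$$
Since $2\mathbf u(h_2+1)\le p\mathbf u\le1/16$, both $S_1$ and $S_2$ are at least
$$(1-2\mathbf u)^{h_2+1}w_iw_k-h_2(1+2\mathbf u)^{h_2+1}|v_iv_k|\ge\tfrac12w_iw_k .$$
Lemma 9 thus applies to Group 3 with $y=\nu^2w_iw_k\le\mathbf uw_iw_k/4$. After that group, the distance between the two laws is at most $\theta^2/2$. The remaining rows are identical and cannot increase it. Summing over the independent entries gives at most $n(n+1)\theta^2/4\le3/64$. ∎

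The *record* of a run consists of the algorithm's random bits, $G$ and $C$. It determines $R$ and $f_2$.

**Lemma 12.** For every two-pass Gram algorithm and every $\tau$, there is an $\ell$ such that the records for $X(\ell,\tau)$ and $X'(\ell,\tau)$ have laws within distance $1/4$.

*Proof.* Consider a modified run in which $G$ is drawn from $\Gamma$. The law of $f_1$ then does not depend on the input. By averaging, some $\ell$ is exceptional in Lemma 11 with probability at most $n/L\le1/16$. For this $\ell$, the modified records of the two inputs are within distance $1/16+1/16$. By Lemma 10, each true record is within distance $1/16$ of its modified version. ∎

We use Lemma 12 through the usual two-point argument. Suppose that every record gives a bad output for at least one of two inputs, and that the two laws of the record are within distance $1/4$. Then the two probabilities of a bad output sum to at least $3/4$, so one of them is at least $3/8$.

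### 4.5 Proof of Theorem 3

By Lemma 4, every input $Z$ satisfies
$$\min_U\|UR-Z\|_2\ge|\sigma_{\min}(R)-\sigma_{\min}(Z)| .$$

For one pass, use the inputs $X(0,0)$ and $X(0,\alpha/2)$. By Lemma 10, their laws of $G$ are within distance $1/8$. By Lemma 8, their smallest singular values differ by at least $\alpha/(2\sqrt5)$. So any $R$ has relative backward error at least
$$\frac{\alpha}{4\sqrt5\cdot2.6}\ge\frac{\alpha}{24}\ge\frac{\sqrt{K_1}}{2200}$$
for one of them.

For two passes, use $X(\ell,0)$ and $X'(\ell,0)$, with $\ell$ from Lemma 12. Their smallest singular values differ by at least $\beta\sqrt{h_2/5}$. By (4.4), any $R$ has relative backward error at least $\beta\sqrt{h_2}/12\ge c_n\sqrt{K_1K_2}$ for one of them.

In both cases, the two-point argument completes the proof. ∎

### 4.6 Proof of Theorem 4

Let $\tau$ be the power of two with $6/\kappa\le\tau<12/\kappa$. By (4.4) and the assumption on $\kappa$, we have $\tau\le\alpha/2$. Take $\ell$ from Lemma 12. By Lemma 8, both $X$ and $X'$ have condition number at most $2.6\sqrt5/\tau\le\kappa$.

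Fix a record, and hence $f_2$. Choose a unit column vector $z$ annihilated by the $n-1$ rows
$$f_2(a),\quad f_2(b),\quad f_2(e_1),\ \dots,\ f_2(e_{n-3}).$$
Every nonzero row of $X'$ outside Groups 2 and 4 is a power of two times one of $a,b,e_1,\dots,e_{n-3}$. Therefore
$$\|f_2(X)z\|_2^2=\xi,\qquad\|f_2(X')z\|_2^2=(1+r)\xi,$$
where $\xi=\tau^2(f_2(e_n)z)^2$ and $r=h_2\beta^2/\tau^2$. For every $\xi$,
$$\max\big(|\xi-1|,\ |(1+r)\xi-1|\big)\ge\frac r{2+r}\ge\frac13\min(1,r).$$
By (4.4), $r\ge256c_n^2K_1K_2\kappa^2/144\ge c_n^2K_1K_2\kappa^2$. So each record gives the stated loss of orthogonality for $X$ or for $X'$. The two-point argument completes the proof. ∎

**Remark 4 (Other orders of summation).** The powers of $m$ above come from summing in the order of the rows, but the need for a third pass does not. Let $n=3$ and $\mathbf u\le1/64$, and let all entries be summed along one arbitrary binary tree with $m\ge5$ leaves. Some leaf has depth at least three. Hence there are four positions that are added one after another when all other rows vanish.

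Take $h_1=h_2=1$ in (4.3), and put the rows $\alpha b$, $\beta e_3$ (or zero), $\tau e_3$ and $(1,1,1)$ in these positions. Under RN, every entry of $G$ equals $1$, and (4.5) shows that the second row is absorbed in $C$. Under SR, the first statement fails with probability at most $3\cdot1.3\alpha^2/(2\mathbf u)\le1/16$, and the second with probability at most $6\cdot\theta^2/2\le1/16$. These facts replace Lemmas 10 and 11. The other steps are unchanged, so Theorems 3 and 4 hold with $K_1=K_2=\mathbf u$.

## 5. Conclusions

Two shifted passes give a backward stable $R$-factor for every nonzero input, under the deterministic and the randomized model. Least squares solutions and singular values therefore need neither a third Gram matrix nor a condition on $\kappa_2(X)$, and the cost of the triangular factor falls from $5mn^2$ to $3mn^2$ flops. One Gram matrix cannot achieve this.

The third pass is needed for orthogonality. Beyond the range of CholeskyQR2, every two-pass Gram algorithm has a worst-case loss of orthogonality of order at least $\min(1,K^2\kappa^2)$, and Shifted CholeskyQR2 attains this order.

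The upper and lower bounds match in $m$, $\mathbf u$ and $\kappa$, but not in $n$, and we have not optimized their constants. All results here are theoretical; no numerical experiments are reported.
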